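\documentclass[leqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\bx}{\bar x}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\DC}[1]{\Delta^{\scriptscriptstyle C}_{#1}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sgn}{sgn}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title[Subproblem Radii in Line Search Methods]{Subproblem Radii in Line Search Methods for Convex-Composite Optimization}
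\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Line search methods for convex-composite optimization can obtain their directions by minimizing a Gauss-Newton model over a ball of radius $\eta_k$. We determine which sequences of radii work, and how well. Backtracking and weak Wolfe searches are guaranteed a stationary cluster point if and only if $\sum_k\min\{\eta_k,\eta_k^{-2}\}=\infty$. We also characterize the radii for which all cluster points are stationary, and here the two searches differ. Under a Polyak-{\L}ojasiewicz inequality, one scalar recursion bounds the worst-case error from above and from below for arbitrary radii. It follows that monotone radii cannot improve the exponent in the rate $k^{-3}$, while one fixed nonmonotone sequence gives linear convergence on every such problem.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns line search methods for the problem
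\begin{equation}\tag{$\cP$}\label{P}
\min_{x\in\R^n}\ f(x):=h(c(x))+g(x),
\end{equation}
with $h:\R^m\to\R$ convex, $c:\R^n\to\R^m$ smooth, and $g$ a closed proper convex function that may take the value $+\infty$. The search direction at an iterate $x^k$ is an exact or approximate solution of
\begin{equation}\tag{$\cP_k$}\label{Pk}
\min_{\norm{d}\le\eta_k}\ \Delta f(x^k;d):=h(c(x^k)+\nabla c(x^k)d)+g(x^k+d)-f(x^k).
\end{equation}
Burke and Engle \cite{BE} follow this direction with a backtracking or a weak Wolfe search. Their trust-region method has a rule for updating the radius, but their line search methods leave $\{\eta_k\}$ to the user. Their stationarity results \cite[Lemma 3.2, Corollaries 4.1 and 5.1]{BE} use bounded directions, and radii with a positive finite limit along the subsequence in question. We ask which sequences of radii guarantee convergence, and what rate each sequence gives.

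If $h$ is the identity and $g=0$, the weak Wolfe method with exact solutions of \eqref{Pk} is steepest descent, whatever the radii. In the composite case the radius changes the direction as well as its length, and a line search cannot undo this. We show that either search is guaranteed a stationary cluster point if and only if
\begin{equation}\label{eq:div}
\sum_{k=0}^\infty\min\{\eta_k,\eta_k^{-2}\}=\infty
\end{equation}
(Theorem \ref{thm:some}). Among powers of $k$, the radii may thus shrink like $1/k$ or grow like $\sqrt k$, and no faster. For all cluster points to be stationary, the weak Wolfe method requires in addition that the radii be bounded, while backtracking requires strictly less. Theorem \ref{thm:all} gives the exact condition for each.

The function $\min\{s,s^{-2}\}$ also governs the rate. On problems satisfying a Polyak-{\L}ojasiewicz inequality with condition number $\kappa$, the worst-case error after $k$ iterations lies between two expressions of the form $\mathrm{const}\cdot\kappa r_k^2$, where
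\[
r_{k+1}=r_k-\gamma\min\{\eta_k,\ r_k^3/\eta_k^2\}
\]
and $\gamma$ is of order $1/\kappa$ in both (Theorem \ref{thm:worst}). The lower bound comes from a convex problem in three variables that does not depend on the radii, and it holds for all step sizes that give sufficient decrease. Section \ref{sec:rates} derives from it the rates of slowly varying radii, the best exponent for monotone radii, and the linear rates attainable by radii fixed in advance.

The backtracking method goes back to Burke \cite{Burke85}. Without a ball constraint, Newton and Gauss-Newton line search methods can fail to approach stationarity \cite{Powell,BMN,Masc}. Jamming of feasible direction methods \cite{Wolfe} and the slow convergence of the Frank-Wolfe method \cite{CC} are also classical. Our results determine the radii for which failures of these kinds can occur.

When $h$ is the identity, the choice of radius has been studied in some detail. Ferris and Zavriev \cite{FZ} search over the radius and obtain linear convergence under an error bound. The broximal gradient methods of \cite{RGL,RQ,QR} take the full step, with no line search along it. For smooth convex constrained problems, the conditions $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$ then suffice for convergence in value \cite[Corollary 3.2]{RQ}. Linear rates are obtained from geometric radii calibrated to the problem, from restarts, or from rules that halve the radius in response to observed progress \cite{RQ,QR}. Closest to our setting, Kolzenburg and Richt\'arik \cite{KR} damp the step for smooth convex constrained problems. They prove linear convergence for an adaptive radius under quadratic growth. For a constant radius they prove an $O(1/k)$ bound and rule out a geometric bound that is uniform over starting points.

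These works analyze particular rules or give sufficient conditions on the radii. The results here cover every sequence of finite radii, allow a nonsmooth outer function $h$, and come with converses. We know of no earlier necessary and sufficient condition on the radii of these line search methods, and no earlier matching bounds valid for arbitrary radii.

\section{Notation}

We use the notation of \cite{BE}. The norm is Euclidean, with closed unit ball $\bB$. Set $f^*:=\inf f$ and $\cL:=\{x\mid f(x)\le f(x^0)\}$. For $x\in\dom g$, let
\[
\partial f(x):=\nabla c(x)^\top\partial h(c(x))+\partial g(x),\qquad
\DC{\eta}f(x):=\min_{\norm d\le\eta}\Delta f(x;d).
\]
The point $x$ is \emph{stationary} if $0\in\partial f(x)$. A vector attaining $\DC{\eta}f(x)$ is a \emph{Cauchy step}. Radii always lie in $(0,\infty)$, and
\[
\phi(s):=\min\{s,s^{-2}\}\quad(s>0),\qquad S_k:=\sum_{j<k}\eta_j^{-2}.
\]
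Note that $\phi\le1$. A superscript $+$ marks a quantity at the next iterate. We write $a_k\asymp b_k$ if $a_k/b_k$ lies between two positive constants for all large $k$.

\section{Properties of the Line Searches}

An instance of \eqref{P}, together with a starting point $x^0\in\dom g$, is \emph{admissible} if the following hold.
\begin{itemize}
\item[A1:] $h$ and $\nabla c$ are globally Lipschitz, with constants $L_h$ and $L_{\nabla c}$.
\item[A2:] $\cL$ is compact.
\end{itemize}
Fix $L>0$ with $L\ge L_hL_{\nabla c}$. By A1,
\begin{equation}\label{eq:quad}
|f(x+d)-f(x)-\Delta f(x;d)|\le\tfrac L2\norm d^2\qquad(x,\ x+d\in\dom g).
\end{equation}
We use the following standard facts \cite[Lemma 3.1 and Theorem 3.1]{BE}. The function $\Delta f(x;\cdot)$ is convex and vanishes at $0$, so
\begin{equation}\label{eq:cvx}
\Delta f(x;td)\le t\Delta f(x;d)\qquad(0\le t\le1).
\end{equation}
The directional derivative is $f'(x;d)=\inf_{t>0}\Delta f(x;td)/t$. Local minimizers are stationary, and $x$ is stationary if and only if $\Delta f(x;\cdot)\ge0$.

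The parameters $0<\sigma_1<\sigma_2<1$, $\theta,\mu\in(0,1)$ and $\beta\in(0,1]$ are fixed throughout. The step size conditions of \cite{BE} are
\begin{align}
f(x+td)&\le f(x)+\sigma_1t\Delta f(x;d),\tag{WWI}\label{WWI}\\
\Delta f(x+td;\mu d)&\ge\mu\sigma_2\Delta f(x;d).\tag{WWII}\label{WWII}
\end{align}

\begin{definition}
Let $\Delta f(x;d)<0$. The \emph{backtracking step} is the largest $t\in\{1,\theta,\theta^2,\dots\}$ satisfying \eqref{WWI}. A \emph{weak Wolfe step} is any $t>0$ satisfying \eqref{WWI} and \eqref{WWII}. A backtracking or weak Wolfe \emph{run} with radii $\{\eta_k\}$ is a sequence $x^{k+1}=x^k+t_kd^k$ in which
\[
\norm{d^k}\le\eta_k,\qquad\Delta f(x^k;d^k)\le\beta\DC{\eta_k}f(x^k),
\]
and $t_k$ is a step of the corresponding kind. A run that reaches a stationary point stays there.
\end{definition}

Both kinds of step exist on admissible problems. By \eqref{eq:quad} and \eqref{eq:cvx}, all small $t>0$ satisfy \eqref{WWI} strictly. Since $f$ is closed and bounded below, $f(x+td)-\sigma_1t\Delta f(x;d)$ has a minimizer over $t\ge0$. This minimizer is positive and satisfies \eqref{WWI}. It also satisfies $f'(x+td;d)\ge\sigma_1\Delta f(x;d)$, which implies \eqref{WWII}.

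The first lemma adapts the step size estimates in \cite[Theorems 4.1 and 5.1]{BE} to our assumptions.

\begin{lemma}\label{lem:dec}
Let A1 hold, let $\Delta:=\Delta f(x;d)<0$, and let $t$ be a backtracking or weak Wolfe step. Then
\[
f(x)-f(x+td)\ge K_0\min\Big\{|\Delta|,\ \frac{\Delta^2}{L\norm d^2}\Big\},
\]
where $K_0:=\sigma_1\min\{1-\mu,\ 2\theta(1-\sigma_1),\ \mu(1-\sigma_2)/2\}$.
\end{lemma}

\begin{proof}
If $t\ge1-\mu$, the claim follows from \eqref{WWI}. Assume $t<1-\mu$.

For backtracking, the trial step $s=t/\theta\le1$ was rejected. By \eqref{eq:quad} and \eqref{eq:cvx}, $\sigma_1s\Delta<s\Delta+\frac L2s^2\norm d^2$. Hence $t>2\theta(1-\sigma_1)|\Delta|/(L\norm d^2)$, and \eqref{WWI} gives the claim.

For a weak Wolfe step, put $x^+=x+td$. The vectors $c(x^+)+\mu\nabla c(x^+)d$ and $c(x)+(t+\mu)\nabla c(x)d$ differ in norm by at most $L_{\nabla c}(t^2/2+\mu t)\norm d^2\le L_{\nabla c}t\norm d^2$. Since $x^++\mu d=x+(t+\mu)d$ and $t+\mu<1$,
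\[
f(x^+)+\Delta f(x^+;\mu d)\le f(x)+\Delta f(x;(t+\mu)d)+Lt\norm d^2\le f(x)+\mu\Delta+Lt\norm d^2 .
\]
With \eqref{WWII}, this gives $f(x)-f(x^+)\ge\mu(1-\sigma_2)|\Delta|-Lt\norm d^2$. If $Lt\norm d^2\le\mu(1-\sigma_2)|\Delta|/2$, the claim follows. Otherwise $t>\mu(1-\sigma_2)|\Delta|/(2L\norm d^2)$, and the claim follows from \eqref{WWI}.
\end{proof}

The next lemma shows how $\phi$ arises.

\begin{lemma}\label{lem:local}
Let $\bx$ be a nonstationary cluster point of a run on an admissible problem. There are $s,K>0$ such that, whenever $\norm{x^k-\bx}\le s$,
\[
f(x^k)-f(x^{k+1})\ge K\max\Big\{\phi(\eta_k),\ \frac{\norm{x^{k+1}-x^k}}{\max\{1,\eta_k\}}\Big\}.
\]
\end{lemma}

\begin{proof}
Since $f$ is closed and the values decrease, $f(\bx)\le f(x^k)$ for all $k$. Choose $y$ and $\eps>0$ with $\Delta f(\bx;y-\bx)=-2\eps$. The function $x\mapsto h(c(x)+\nabla c(x)(y-x))+g(y)$ is continuous, so it is at most $f(\bx)-\eps$ on some ball $\bx+s\bB$. For $x^k$ in this ball, $\Delta f(x^k;y-x^k)\le-\eps$. With $D:=\max\{1,s+\norm{y-\bx}\}$, \eqref{eq:cvx} then gives
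\[
|\Delta f(x^k;d^k)|\ge(\beta\eps/D)\min\{1,\eta_k\}.
\]
The first bound follows from Lemma \ref{lem:dec} and $\norm{d^k}\le\eta_k$. The second follows from \eqref{WWI} and $t_k\ge\norm{x^{k+1}-x^k}/\eta_k$.
\end{proof}

\section{Worst-Case Error for Convex-Composite Minimization}

Multiplying $h$ and $g$ by the same positive number does not change the runs, so in this section we take $L=1$.

\begin{definition}
For $\kappa\ge1$ and $\rho>0$, let $\cF(\kappa,\rho)$ be the class of admissible problems with $L_hL_{\nabla c}\le1$ and $f(x^0)-f^*\le\kappa\rho^2$ that satisfy the Polyak-{\L}ojasiewicz inequality
\begin{equation}\label{eq:PL}
f(x)-f^*\le\kappa\norm\zeta^2\qquad(x\in\cL,\ \zeta\in\partial f(x)).
\end{equation}
Given the radii and one of the two line searches, let $E_k(\kappa,\rho)$ be the supremum of $f(x^k)-f^*$ over all runs on problems in $\cF(\kappa,\rho)$.
\end{definition}

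For $0<\gamma\le1/4$, define $r_k=r_k(\gamma,\rho)$ by $r_0=\rho$ and $r_{k+1}=T_{\eta_k}(r_k)$, where
\begin{equation}\label{eq:T}
T_\eta(r):=r-\gamma\min\{\eta,\ r^3/\eta^2\}=r\big(1-\gamma\phi(\eta/r)\big).
\end{equation}
The map $T_\eta$ is increasing, because its slope is at least $1-3\gamma$. It satisfies $\frac34r\le T_\eta(r)\le r$ and $T_\eta(\eta)=(1-\gamma)\eta$.

The upper bound on $E_k$ needs an estimate of the model decrease. We obtain it by a standard variational argument; compare \cite{DIL}.

\begin{lemma}\label{lem:PL}
For a problem in $\cF(\kappa,\rho)$, let $x\in\cL$ and $f(x)-f^*=\kappa R^2$ with $R>0$. Then $\DC{\eta}f(x)\le-R\min\{\eta,R\}/8$ for all $\eta>0$.
\end{lemma}

\begin{proof}
Put $\ell=\min\{\eta,R/2\}$, and let $y$ minimize $f+\frac R2\norm{\cdot-x}$ over $x+\ell\bB$. Then $y\in\cL$. If $\norm{y-x}=\ell$, then $f(y)\le f(x)-R\ell/2$. Otherwise $y$ is a local minimizer of \eqref{P} with $g$ replaced by $g+\frac R2\norm{\cdot-x}$, so some $\zeta\in\partial f(y)$ has $\norm\zeta\le R/2$. By \eqref{eq:PL}, $f(x)-f(y)\ge\frac34\kappa R^2\ge R\ell/2$ in this case too. Now \eqref{eq:quad} gives
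\[
\Delta f(x;y-x)\le-R\ell/2+\ell^2/2\le-R\ell/4\le-R\min\{\eta,R\}/8.\qedhere
\]
\end{proof}

For the lower bound, let $\kappa\ge16$ and write $x=(u,v,z)\in\R^3$. Set
\[
\eps:=4/\kappa,\qquad v_0:=\rho/\eps,\qquad U(v):=v+\frac{v^2}{2v_0},\qquad C:=\{x\mid U(v)\le u\}.
\]
Let $h$ be the identity on $\R$, let $\delta_C$ be the indicator function of $C$, and take
\begin{equation}\label{eq:ex}
c(x)=\tfrac12z^2-\tfrac{1-\eps}2u^2,\qquad g(x)=\tfrac12u^2+\delta_C(x),\qquad x^0=(\tfrac32v_0,\ v_0,\ \rho).
\end{equation}
Then $f=\frac\eps2u^2+\frac12z^2+\delta_C$ is convex and $f^*=0$. For $x,x+d\in C$,
\begin{equation}\label{eq:model}
\Delta f(x;d)=\eps u\,d_u+\tfrac12d_u^2+z\,d_z .
\end{equation}
A large radius is spent almost entirely on $d_z$, which forces a small step size. A small radius cannot be offset by a large step size, because the boundary of $C$ is curved.

\begin{lemma}\label{lem:member}
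Problem \eqref{eq:ex} belongs to $\cF(\kappa,\rho)$.
\end{lemma}

\begin{proof}
A1 holds with $L_h=L_{\nabla c}=1$. On a level set $u$ and $z$ are bounded, and hence so is $v$. Also
\begin{equation}\label{eq:f0}
f(x^0)=\frac{9\rho^2}{8\eps}+\frac{\rho^2}2\le\frac{2\rho^2}\eps\le\kappa\rho^2 .
\end{equation}
The minimizers are the points $(0,v,0)$ with $-2v_0\le v\le0$. The function $U$ vanishes at the ends of this interval, and $|U'|\ge1$ outside it. So for $x\in C$, the distance from $v$ to the interval is at most $|u|$, and the nearest minimizer $x^*$ satisfies $\norm{x-x^*}^2\le2u^2+z^2\le\kappa f(x)$. By convexity $f(x)\le\norm\zeta\norm{x-x^*}$ for $\zeta\in\partial f(x)$, and \eqref{eq:PL} follows.
\end{proof}

If $z\ne0$, every Cauchy step for \eqref{eq:ex} lies on the sphere $\norm d=\eta$, so the Cauchy step is unique. If $z=0$, we select a Cauchy step with $|d_z|$ as large as possible.

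\begin{lemma}\label{lem:cauchy}
Let $x\in C$ with $0<v\le v_0$, and let $d$ be the selected Cauchy step of radius $\eta$. Then
\begin{enumerate}[label=(\alph*)]
\item $\norm d=\eta$, $zd_z\le0$, and $d_u=-\lambda u$ for some $\lambda\in[0,\eps]$;
\item $-\lambda u\le d_v\le0$ and $v+d_v>0$;
\item if $d_v<0$, then $u\le2v$, and $x+td\notin C$ for all $t>1$;
\item $\lambda z^2\le\eps|zd_z|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $u\ge U(v)>v>0$. If $d_u>0$, replacing $(d_u,d_v)$ by $(0,0)$ preserves feasibility and lowers \eqref{eq:model}. If $d_u<-\eps u$, so does replacing $d_u$ by $-\eps u$. Changing the sign of $d_z$ shows that $zd_z\le0$. Any unused part of the radius could be used to enlarge $|d_z|$. Hence $\norm d=\eta$, and $d_v$ has the least modulus compatible with $U(v+d_v)\le(1-\lambda)u$. In particular, (a) holds.

If $U(v)\le(1-\lambda)u$, then $d_v=0$. Otherwise, since $U(0)=0<(1-\lambda)u$, we have $0<v+d_v<v$ and $U(v+d_v)=(1-\lambda)u$. As $U'\ge1$ on $[0,\infty)$, we get $|d_v|\le U(v)-U(v+d_v)\le\lambda u$. This proves (b).

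When $d_v<0$ we also have $\frac34u\le(1-\lambda)u\le U(v)\le\frac32v$, so $u\le2v$. The function $t\mapsto U(v+td_v)-u-td_u$ is then strictly convex, nonpositive at $0$, and zero at $1$. It is therefore positive for $t>1$, which proves (c).

The subproblem satisfies Slater's condition. With multipliers $\omega\ge0$ for the ball and $\nu\ge0$ for $C$, its optimality conditions include $z+\omega d_z=0$ and $(1+\omega)\lambda u=\eps u-\nu$. Thus $\omega\lambda\le\eps$, and $\lambda z^2=\lambda\omega|zd_z|\le\eps|zd_z|$.
\end{proof}

\begin{theorem}\label{thm:worst}
Set $K_1:=K_0\beta^2/128$ and $K_2:=3200/\sigma_1$. For either line search, every sequence of radii, every $\rho>0$ and every $k\ge0$,
\begin{enumerate}[label=(\alph*)]
\item $E_k(\kappa,\rho)\le\kappa\,r_k(K_1/\kappa,\rho)^2$ for $\kappa\ge1$;
\item $E_k(\kappa,\rho)\ge\frac1{36}\kappa\,r_k(K_2/\kappa,\rho)^2$ for $\kappa\ge4K_2$.
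\end{enumerate}
Moreover, the lower bound holds for $f(x^k)-f^*$ on problem \eqref{eq:ex}, with the selected Cauchy steps and any step sizes satisfying \eqref{WWI}.
\end{theorem}

\begin{proof}
(a) Let $\gamma=K_1/\kappa$, and write $f(x^k)-f^*=\kappa R_k^2$ with $R_k\ge0$. If $R_k>0$, Lemmas \ref{lem:dec} and \ref{lem:PL} give
\[
\kappa(R_k^2-R_{k+1}^2)\ge\frac{K_0\beta^2}{64}\min\Big\{R_k\min\{\eta_k,R_k\},\ \frac{R_k^2\min\{\eta_k,R_k\}^2}{\eta_k^2}\Big\}=2K_1R_k^2\,\phi(\eta_k/R_k).
\]
Since $\sqrt{1-2a}\le1-a$, we obtain $R_{k+1}\le T_{\eta_k}(R_k)$. This also holds when $R_k=0$. As $R_0\le\rho$ and each $T_{\eta_k}$ is increasing, $R_k\le r_k$ for all $k$.

(b) By Lemma \ref{lem:member}, it suffices to prove the last assertion. Let $\gamma=K_2/\kappa=800\eps/\sigma_1\le1/4$. Condition \eqref{WWI} keeps the iterates in $C$. By Lemma \ref{lem:cauchy}(b,c), each step either leaves $v$ unchanged or has $t\le1$. By induction, all iterates satisfy $0<v\le v_0$. Define
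\[
V(x):=5\eps v^2-f(x),\qquad R(x):=\sqrt{\eps V(x)}\quad\text{when }V(x)>0.
\]
By \eqref{eq:f0}, $R(x^0)\ge\rho$. We claim that a step of radius $\eta$ from a point with $V>0$ satisfies
\begin{equation}\label{eq:claim}
V-V^+\le\frac{800}{\sigma_1}R^2\phi(\eta/R).
\end{equation}
Granting this, $\eps V^+\ge R^2(1-\gamma\phi(\eta/R))>0$, so $R^+\ge T_\eta(R)$. Hence $R(x^k)\ge r_k$ for all $k$. Since $0<v\le u$, we have $V\le9f$, and so $f(x^k)\ge r_k^2/(9\eps)=\kappa r_k^2/36$.

To prove \eqref{eq:claim}, put $A:=\eps\lambda u^2+|zd_z|$. By \eqref{eq:model} and $\lambda\le\eps$,
\[
|\Delta f(x;d)|=A-\tfrac12\lambda^2u^2\ge\max\{A/2,\ |zd_z|\}.
\]
Also $0\ge f(x^+)-f(x)\ge-tA+\frac12t^2d_z^2$. Together with \eqref{WWI} and Lemma \ref{lem:cauchy}(d), these inequalities give
\begin{equation}\label{eq:fdrop}
f(x)-f(x^+)\ge\sigma_1\max\{\tfrac14t^2d_z^2,\ t\lambda z^2/\eps\}.
\end{equation}
If $d_v=0$, then $V^+\ge V$. So assume $d_v<0$. Then $t\le1$, $u\le2v$ and $|d_v|\le|d_u|=\lambda u$, whence
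\begin{equation}\label{eq:Vdrop}
V-V^+\le10\eps v\,t|d_u|-\big(f(x)-f(x^+)\big).
\end{equation}
If $z^2\ge\eps u^2$, then by \eqref{eq:fdrop} the right side is at most $(10\eps-\sigma_1)t\lambda u^2\le0$.

It remains to treat $z^2<\eps u^2$. Here $f(x)\le\eps u^2\le4\eps v^2$, so $V\ge\eps v^2$. Thus $\eps v\le R$ and $|d_v|\le|d_u|\le\eps u\le2R$. If $\eta\le4R$, then \eqref{eq:Vdrop} and $t\le1$ give
\[
V-V^+\le10R\min\{\eta,2R\}\le320R^2\phi(\eta/R).
\]
If $\eta>4R$, then $d_z^2\ge\eta^2-8R^2\ge\eta^2/2$. By \eqref{eq:fdrop} and \eqref{eq:Vdrop},
\[
V-V^+\le20R^2t-\frac{\sigma_1}8\eta^2t^2\le\frac{800R^4}{\sigma_1\eta^2}=\frac{800}{\sigma_1}R^2\phi(\eta/R).
\]
This proves \eqref{eq:claim}.
\end{proof}

\begin{remark}\label{rem:adaptive}
Problem \eqref{eq:ex} does not depend on the radii, so the lower bound also applies to radii chosen adaptively. Since $r_k\ge(1-\gamma)^k\rho$, no rule for the radii gives a worst-case contraction factor better than $1-O(1/\kappa)$. The calibrated radii $\eta_k=(1-K_1/\kappa)^k\rho$ attain this order, because they give $r_k(K_1/\kappa,\rho)=\eta_k$.
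\end{remark}

\begin{remark}
In \eqref{eq:ex} the objective $f$ is convex but $c$ is not. We do not claim that the dependence on $\kappa$ is sharp for the subclass in which $h$ is the identity and $c$ is convex.
\end{remark}

\section{Stationarity for Convex-Composite Minimization}

We now return to general admissible problems.

\begin{theorem}\label{thm:some}
Fix the radii and either line search. The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item every run on every admissible problem has a stationary cluster point;
\item $\sum_k\phi(\eta_k)=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose some run has no stationary cluster point. Its set of cluster points is compact, so it is covered by the interiors of finitely many of the balls in Lemma \ref{lem:local}. All but finitely many iterates lie in their union. Hence $f(x^k)-f(x^{k+1})\ge K\phi(\eta_k)$ for some $K>0$ and all large $k$. Since $f$ is bounded below, (b) fails.

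Conversely, suppose $\Sigma:=\sum_k\phi(\eta_k)<\infty$. Take $\rho=1$ and $\kappa\ge K_2\max\{4,2\Sigma\}$, and let $\gamma=K_2/\kappa$. Since $r_k\le1$, \eqref{eq:T} gives $r_k-r_{k+1}\le\gamma\phi(\eta_k)$, so $r_k\ge1/2$. By Theorem \ref{thm:worst}, every run on \eqref{eq:ex} with the selected Cauchy steps has $f(x^k)-f^*\ge\kappa/144$ for all $k$. As $f$ is convex and continuous on $C$, no cluster point is stationary.
\end{proof}

Condition \eqref{eq:div} does not make every cluster point stationary. With a large radius, a long step can pass the test \eqref{WWI} while lowering $f$ very little. The iterates can then leave the vicinity of a nonstationary point cheaply, and may do so infinitely often, provided they can also return cheaply. A weak Wolfe search can return by extrapolating. Backtracking cannot extrapolate, and the following pattern in the radii is what allows it to return.

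\begin{definition}
The radii have \emph{abrupt spikes} if there are indices $a_j<b_j$ with $a_j\to\infty$ such that
\[
\inf_j\eta_{a_j}>0,\qquad\eta_{b_j}\to\infty,\qquad\sum_{a_j<k<b_j}\eta_k\to0 .
\]
\end{definition}

\begin{lemma}\label{lem:bad}
Suppose $\sum_k\eta_k=\infty$. There is an admissible problem on $\R^3$, with $h$ polyhedral, $c\in C^\infty$ and $g=0$, that has
\begin{enumerate}[label=(\alph*)]
\item a weak Wolfe run with a nonstationary cluster point, if the radii are unbounded;
\item a backtracking run with a nonstationary cluster point, if the radii have abrupt spikes.
\end{enumerate}
All directions in these runs are Cauchy steps.
\end{lemma}

\begin{proof}
In case (a), choose $b_j\ge1$ with $\eta_{b_j}\to\infty$, and set $a_j=b_j-1$ and $\delta=1$. In case (b), take $a_j,b_j$ from the definition and set $\delta=\min\{1,\frac14\inf_j\eta_{a_j}\}$.

\emph{The problem.} For $i\ge1$, let $p_i=(-\delta2^{-i},0)$ and $e_i=\delta2^{-i^2}$. Choose $F\in C^\infty(\R^2)$, equal to $1+u^2+v^2$ outside a compact set, such that
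\begin{enumerate}[label=(\roman*)]
\item $F(u,v)=u$ near the segment $[0,\delta]\times\{\delta\}$;
\item $F=e_i$ near $p_i$, for each $i$;
\item $F(u,v)\ge1$ whenever $v\le\delta(1-1/\theta)$.
\end{enumerate}
To construct $F$, first use a partition of unity to meet all requirements except (ii) with a function that vanishes near $[-\delta,0]\times\{0\}$. Then add $\sum_ie_i\chi(2^i(\cdot-p_i))$, where $\chi$ is a smooth bump that equals $1$ near $0$ and has sufficiently small support. The terms have disjoint supports, and the series converges uniformly with all its derivatives. Let
\[
f(u,v,w)=\max\{F(u,v),-1\}+q(w),\qquad q(w):=|w+w^2|,
\]
so that $c=(F,\ w+w^2)$ and $h(y_1,y_2)=\max\{y_1,-1\}+|y_2|$. This problem is admissible from every starting point. By (i), the point $(0,\delta,0)$ is not stationary.

The variable $w$ keeps the run from reaching a stationary point. It will always satisfy
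\[
0<|w|\le w_*:=\min\{\tfrac14,\ \tfrac12(1-\sigma_1),\ \tfrac12\mu\sigma_2\},
\]
and in case (b) it will always be positive. The model $\Delta f$ is the sum of a term in $(d_u,d_v)$ and a term in $d_w$. The second term attains its least value $-q(w)$ at $d_w=-N(w)$, where $N(w):=(w+w^2)/(1+2w)$. We have $\frac56\le N(w)/w\le\frac32$, and $N(w)<w$ when $w>0$. If $w>0$ and $-N(w)\le d_w\le0$, then $w+d_w>0$ and
\begin{equation}\label{eq:w}
q(w+d_w)-q(w)=(1+2w)d_w+d_w^2\le\sigma_1(1+2w)d_w .
\end{equation}

\emph{Waiting steps.} At $(p_i,w)$ the first term of the model vanishes. Hence $d=(0,0,d_w)$ with $d_w=-\sgn(w)\min\{\eta_k,|N(w)|\}$ is a Cauchy step. In case (b), backtracking accepts $t=1$ by \eqref{eq:w}. Each such step lowers $w$ by at least $\min\{\eta_k,w/2\}$. Since $\sum\eta_k=\infty$, repeated waiting steps drive $w$ to $0$ through positive values.

In case (a), consider the step size $t$ for which $w^+=0$. It lowers $f$ by $(1+w)|w|$, while $t|\Delta f(x;d)|=(1+2w)|w|$, so \eqref{WWI} holds strictly. So does \eqref{WWII}, because $\Delta f(x^+;\mu d)\ge0$. By continuity, one waiting step can make $w$ positive and as small as we please.

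\emph{One excursion.} Suppose the current iterate is $(p_i,w)$. Put $\xi=e_i/2\le\delta/4$. Choose $i'>i$ with $e_{i'}\le\xi/4$, and a power $\bar t$ of $\theta$ with $\bar t\le\xi/8$. Then take $(a,b)=(a_j,b_j)$ with $j$ so large that $a$ exceeds the current index and
\[
\sum_{a<k<b}\eta_k\le\xi/2,\qquad\eta_b\ge2\delta/\bar t+1.
\]
Wait until iteration $a$. There we need $w>0$ to be sufficiently small. In case (b) the required bound depends only on $i$, $\delta$ and the fixed parameters, so it holds for large $j$. In case (a) it also depends on $\eta_a$, and we meet it by the choice of the last waiting step.

At iteration $a$, set $t=\max\{2,4\delta/\eta_a\}$ in case (a) and $t=1$ in case (b), and let
\[
d=\big(t^{-1}((\xi,\delta)-p_i),\ -N(w)\big).
\]
The planar part of $d$ has norm at most $2\delta/t\le\eta_a/2$. So for small $w$, the vector $d$ is a Cauchy step, with $\Delta f(x;d)=-q(w)$. The step size $t$ leads to $(\xi,\delta,w^+)$, where $w^+=w-tN(w)$ is negative in case (a) and positive in case (b). As $w\downarrow0$,
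\[
t\Delta f(x;d)\to0,\qquad f(x^+)-f(x)\to-\xi,\qquad\Delta f(x^+;\mu d)\ge\mu d_u-q(w^+)\to\mu d_u>0 .
\]
Hence for small $w$, both \eqref{WWI} and \eqref{WWII} hold, and $|w^+|\le\min\{\xi,w_*\}$.

Iterations with $a<k<b$ occur only in case (b). At $(u,\delta,w)$ with $\xi/2\le u\le\xi$, the first term of the model equals $d_u$ on the ball of radius $\eta_k\le\xi/2$. A Cauchy step therefore has $-\eta_k\le d_u\le0$, $d_v=0$ and $-N(w)\le d_w\le0$. By (i) and \eqref{eq:w}, the unit step is accepted. In total these iterations lower $u$ by at most $\xi/2$.

At iteration $b$ the iterate is thus $x=(u,\delta,w)$ with $\xi/2\le u\le\xi$. Let
\[
d=\big(\bar t^{-1}(p_{i'}-(u,\delta)),\ -N(w)\big).
\]
Then $\norm d\le\eta_b$ and $u+d_u\le u-u/\bar t\le-1$. So $d$ minimizes the model over all of $\R^3$, and $\Delta f(x;d)=-(1+u+q(w))\in[-2,-1]$. The step size $\bar t$ leads to $x^+=(p_{i'},w^+)$, with $w^+$ strictly between $0$ and $w$. It satisfies \eqref{WWI} and \eqref{WWII}, because
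\[
f(x)-f(x^+)\ge u-e_{i'}\ge\xi/4\ge2\bar t,\qquad\Delta f(x^+;\mu d)\ge-q(w^+)\ge-\mu\sigma_2 .
\]
Each larger power of $\theta$ leads to a point with $v\le\delta(1-1/\theta)$, where $f\ge1>f(x)$ by (iii). So $\bar t$ is also the backtracking step.

Start at $(p_1,w_*)$ and repeat the excursion indefinitely. Since $\xi\to0$, the iterates $x^{a+1}$ converge to $(0,\delta,0)$.
\end{proof}

\begin{theorem}\label{thm:all}
Fix the radii.
\begin{enumerate}[label=(\alph*)]
\item All cluster points of all weak Wolfe runs on admissible problems are stationary if and only if $\sum_k\eta_k=\infty$ and $\sup_k\eta_k<\infty$.
\item All cluster points of all backtracking runs on admissible problems are stationary if and only if \eqref{eq:div} holds and the radii have no abrupt spikes.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition \eqref{eq:div} implies $\sum\eta_k=\infty$, and is equivalent to it for bounded radii. Necessity therefore follows from Theorem \ref{thm:some} and Lemma \ref{lem:bad}.

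For sufficiency, suppose $\bx$ is a nonstationary cluster point of a run. Take $s$ and $K$ from Lemma \ref{lem:local}, and put $B=\bx+s\bB$ and $\bar f=\lim f(x^k)$. By that lemma and \eqref{eq:div}, infinitely many iterates lie outside $B$.

(a) We use the familiar path-length argument, as in \cite[Theorem 6.1]{BE}. Let $M=\max\{1,\sup_k\eta_k\}$. Choose $k_0$ with $\norm{x^{k_0}-\bx}\le s/2$ and $f(x^{k_0})-\bar f\le Ks/(2M)$. By Lemma \ref{lem:local}, the steps taken from points of $B$ at iterations $k\ge k_0$ have total length at most $s/2$. So the run stays in $B$ from $k_0$ on, a contradiction.

(b) Let $x^{k_j}\to\bx$ with $k_j\to\infty$. For large $j$, let $i_j$ be the last index before $k_j$, and $l_j$ the first index after $k_j$, at which the iterate lies outside $B$. Then $i_j\to\infty$, and
\[
K\sum_{i_j<k<l_j}\phi(\eta_k)\le f(x^{i_j})-\bar f\to0 .
\]
Call an index $k\in(i_j,l_j)$ \emph{large} if $\eta_k>1$. By the display, the radii at the other indices in $(i_j,l_j)$ have sum $o(1)$, and the radii at large indices tend to infinity uniformly as $j\to\infty$. Backtracking gives $\norm{x^{k+1}-x^k}\le\eta_k$, so eventually
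\[
\sum_{i_j\le k<k_j}\eta_k\ge s/2\qquad\text{and}\qquad\sum_{k_j\le k<l_j}\eta_k\ge s/2 .
\]
By the second inequality, $[k_j,l_j)$ eventually contains a large index. Let $b_j$ be the first. Let $a_j$ be the last large index in $(i_j,k_j)$, or $a_j=i_j$ if there is none. In the latter case the first inequality gives $\eta_{a_j}\ge s/2-o(1)$. No index strictly between $a_j$ and $b_j$ is large. So the radii have abrupt spikes, a contradiction.
\end{proof}

\begin{remark}
The two conditions differ. Let $\eta_k=k+1$ when $k$ is a perfect square, and $\eta_k=(k+1)^{-1/2}$ otherwise. These radii are unbounded and satisfy \eqref{eq:div}. They have no abrupt spikes, since the radii between consecutive positive squares sum to at least $1$.
\end{remark}

\begin{remark}
Lemma \ref{lem:bad} uses the freedom to choose among Cauchy steps and among weak Wolfe steps, which \cite[Algorithms 1 and 3]{BE} allow. The necessity in Theorem \ref{thm:all} concerns those algorithms as stated, and we do not claim it for every implementation. The example behind Theorem \ref{thm:some}, by contrast, defeats every step size rule that enforces \eqref{WWI}.
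\end{remark}

For powers of $k$, the two theorems read as follows.

\begin{corollary}
Let $\eta_k=(k+1)^p$. For either line search, a stationary cluster point is guaranteed if and only if $-1\le p\le\frac12$, and stationarity of all cluster points is guaranteed if and only if $-1\le p\le0$.
\end{corollary}

\section{Rates for Prescribed Radii}\label{sec:rates}

Theorem \ref{thm:worst} reduces questions about rates to questions about the recursion \eqref{eq:T}. All statements in this section hold for either line search. Since $2a\le(1-a)^{-2}-1\le4a$ for $0\le a\le\frac14$, the recursion gives
\begin{equation}\label{eq:inv}
r_k^{-2}\le\rho^{-2}+4\gamma S_k,\qquad\text{and}\qquad r_{k+1}^{-2}\ge r_k^{-2}+2\gamma\eta_k^{-2}\ \text{ if }r_k\le\eta_k .
\end{equation}

\begin{theorem}\label{thm:slow}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If \eqref{eq:div} holds and $\eta_{k+1}/\eta_k\to1$, then for all $\kappa\ge4K_2$ and $\rho>0$,
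\[
\frac{\kappa^2}{144K_2}\le\liminf_{k\to\infty}S_kE_k(\kappa,\rho)\le\limsup_{k\to\infty}S_kE_k(\kappa,\rho)\le\frac{\kappa^2}{2K_1}.
\]
\item If the radii are monotone, then $\sum_k\sqrt{kE_k(\kappa,1)}=\infty$ for all sufficiently large $\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:div}, $S_k\to\infty$ and $\sum\eta_k=\infty$. The lower bound follows from \eqref{eq:inv} and Theorem \ref{thm:worst}(b). For the upper bound, let $\gamma=K_1/\kappa$, and choose $k_0$ such that $\eta_{k+1}\ge(1-\gamma)\eta_k$ for $k\ge k_0$. Whenever $r_k>\eta_k$ we have $r_{k+1}=r_k-\gamma\eta_k$. Since $r_k$ stays positive, $r_k\le\eta_k$ for some $k\ge k_0$. Then $r_{k+1}\le T_{\eta_k}(\eta_k)\le\eta_{k+1}$, so this inequality persists. Summing the second part of \eqref{eq:inv} gives $\limsup S_kr_k^2\le1/(2\gamma)$, and Theorem \ref{thm:worst}(a) applies.

(b) We use Theorem \ref{thm:worst}(b) with $\rho=1$. By \eqref{eq:inv}, $r_k^{-2}\le1+S_k$. If the radii are nondecreasing, then $S_k=O(k)$ and the series diverges. If they are summable, the proof of Theorem \ref{thm:some} shows that $E_k(\kappa,1)$ is bounded away from zero for large $\kappa$. If they are nonincreasing and not summable, then $1+S_k\le(\eta_0^2+k)\eta_k^{-2}$. Thus $r_k\ge\eta_k/\sqrt{\eta_0^2+k}$, and the series again diverges.
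\end{proof}

\begin{corollary}
Let $\kappa\ge4K_2$. The radii $\eta_k=(k+1)^p$ give $E_k\asymp k^{2p-1}$ for $-1\le p<\frac12$, and $E_k\asymp1/\log k$ for $p=\frac12$. The radii $\eta_k=1/((k+2)\log(k+2))$ give $E_k\asymp k^{-3}(\log k)^{-2}$. For $\delta>0$, no monotone sequence gives $E_k(\kappa,1)=O(k^{-3}(\log k)^{-2-\delta})$ for all $\kappa$.
\end{corollary}

Nonmonotone radii do much better. Define the guaranteed linear rate of a sequence of radii by
\[
\Lambda(\kappa):=\inf_{\rho>0}\ \liminf_{k\to\infty}\frac1k\log_2\frac1{E_k(\kappa,\rho)}.
\]
This function is nonnegative, and it is nonincreasing because $\cF(\kappa,\rho)$ grows with $\kappa$. The last theorem describes the functions that can occur. Its construction shares the iterations among guesses of $\kappa$, a device taken from the literature on restarts \cite{LSZ,RdA}. Its converse is a counting argument in the spirit of \cite{LSZ}.

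\begin{theorem}\label{thm:linear}
Let $\psi:[1,\infty)\to(0,\infty)$ be nonincreasing. There are radii and a constant $K>0$ with $\Lambda\ge K\psi$ on $[1,\infty)$ if and only if $\int_1^\infty\psi(\kappa)\,d\kappa<\infty$. In that case the radii can be chosen with $\eta_k\le1$ and $\sum\eta_k=\infty$.
\end{theorem}

\begin{proof}
Suppose $\psi$ is integrable, so that $W:=\sum_{j\ge1}2^j\psi(2^{j-1})<\infty$. Put $w_j=2^j\psi(2^{j-1})/W$ and $\gamma_j=K_12^{-j}$. Since $\sum w_j=1$, each index range $[2^l,2^{l+1})$ contains disjoint blocks of $\lfloor w_j2^l\rfloor$ consecutive indices, one block for each $j\ge1$. On block $j$ use the radii $1,\ 1-\gamma_j,\ (1-\gamma_j)^2,\dots$, and at all other indices use the radius $1$. Infinitely many radii then equal $1$.

Fix $j$ and $\rho$, and let $r_k=r_k(\gamma_j,\rho)$. While $r_k>1$, each unit radius lowers $r_k$ by $\gamma_j$. So $r_k\le1$ for all large $k$. Since $T_\eta$ is increasing and $T_\eta(\eta)=(1-\gamma_j)\eta$, block $j$ of range $l$ ends with $r_k\le(1-\gamma_j)^{\lfloor w_j2^l\rfloor}$ when $l$ is large. This bound holds for all $k\in[2^{l+1},2^{l+2})$, where $2^l\ge k/4$. By Theorem \ref{thm:worst}(a), $\Lambda(2^j)\ge w_j\gamma_j/2$. For $2^{j-1}\le\kappa\le2^j$ we conclude that
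\[
\Lambda(\kappa)\ge\Lambda(2^j)\ge\frac{K_1}{2W}\psi(2^{j-1})\ge\frac{K_1}{2W}\psi(\kappa).
\]

Conversely, take any radii and fix $k\ge1$. For $i\ge0$, let $m_i:=\sum_{l<k}\phi(2^i\eta_l)$. For every $\eta>0$ we have $\sum_i\phi(2^i\eta)\le2+\frac43$, so $\sum_im_i\le4k$. For $j\ge2$, let
\[
n_j(k):=\big\lfloor\log_2\big(1/r_k(2^{-j},1)\big)\big\rfloor .
\]
Suppose $0\le i<n_j(k)$. The first term of $\{r_l(2^{-j},1)\}$ that is at most $2^{-i}$ is at least $\frac342^{-i}$, while $r_k\le\frac122^{-i}$. From that term on, step $l$ lowers the sequence by at most $2^{-j}2^{-i}\phi(2^i\eta_l)$. Hence $2^j\le4m_i$. It follows that
\[
\sum_{j\ge2}2^jn_j(k)=\sum_{i\ge0}\ \sum_{j:\,i<n_j(k)}2^j\le\sum_{i\ge0}8m_i\le32k .
\]
By Theorem \ref{thm:worst}(b), $\Lambda(2^jK_2)\le2\liminf_kn_j(k)/k$. Monotonicity of $\Lambda$ and Fatou's lemma now give
\[
\int_{4K_2}^\infty\Lambda(\kappa)\,d\kappa\le K_2\sum_{j\ge2}2^j\Lambda(2^jK_2)\le64K_2 .
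\]
So $\Lambda\ge K\psi$ forces $\psi$ to be integrable.
\end{proof}

By Remark \ref{rem:adaptive}, radii calibrated to the problem give a linear rate of order $1/\kappa$. Theorems \ref{thm:all} and \ref{thm:linear} show that fixing the radii in advance costs slightly more than one logarithm of $\kappa$.

\begin{corollary}
For each $\delta>0$ there is a sequence of radii, independent of the problem, with the following properties for both line searches. On every admissible problem, all cluster points of every run are stationary. For some $K>0$ and all $\kappa\ge1$,
\[
\Lambda(\kappa)\ge\frac{K}{\kappa\,(\log2\kappa)^{1+\delta}} .
\]
No sequence of radii satisfies such a bound with $\delta=0$.
\end{corollary}

\end{document}
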